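# Limits of the Grouping Effect in Bargaining-Based Mobile Data Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-to-many Nash bargaining model of Gao et al., a mobile network operator (MNO) buys offloading service from $N$ access point owners (APOs), who gain by bargaining in groups. We determine how far this effect reaches. We let identical, sufficiently patient APOs form groups in the Ray–Vohra game and study its pure stationary equilibria. Suppose the MNO bargains with the groups sequentially, in their order of formation, and has a strictly convex marginal cost. Then *the group sizes are the terms of the binary expansion of $N$*, whatever the cost function. The APOs together receive at least their Shapley value, with equality exactly when $N+1$ is a power of two. For arbitrary convex costs they receive more than half of that value, and the constant $1/2$ is optimal. Under concurrent bargaining they always form one group, so the MNO's preference between the two protocols is reversed, by a factor that can approach two. Finally, for arbitrary APOs and given groups, we correct the claim that a merger benefits all earlier bargainers. The claim requires a convex marginal cost. In general, $r$ mergers can divide an earlier bargainer's payoff by a factor approaching $2-2^{-r}$, and by no more.

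## I. Introduction

### A. Background and Motivations

A congested MNO can pay the owners of WiFi or femtocell access points to carry part of its traffic. Gao, Iosifidis, Huang, Tassiulas and Li [1] computed the resulting payments under *sequential* and *concurrent* Nash bargaining. For a given division of the APOs into groups, they reached three conclusions:

1. A merger of successive bargainers raises their total payoff. The technical report appended to [1] remarks that this leads all APOs into one group.
2. Concurrent bargaining is worse for the APOs, and hence better for the MNO.
3. Under sequential bargaining, a merger also benefits every APO that bargains earlier.

These conclusions suggest that the APOs will unite and collect half of the social welfare. However, the third conclusion works against the first. An APO that profits from the mergers of others has a reason to stay out and bargain ahead of them. This raises two issues:

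- *Formation issue:* Which groups form, and how much welfare do they secure?
- *Externality issue:* Can a merger hurt an outsider, and by how much?

### B. Contributions

We keep the payoff formulas of [1] and answer both questions with tight bounds.

**Group Formation.** We consider identical APOs, as in the grouping experiments of [1]. They are patient, they negotiate irrevocable groups and the division of each group's payoff, and the groups queue for the MNO as they form. In every pure stationary equilibrium, the following hold.

- Under sequential bargaining with a strictly convex marginal cost, the group sizes are the terms of the binary expansion of $N$ (Theorem 1). Ten APOs split as $2+8$, and fifty as $2+16+32$. A single group forms only when $N$ is a power of two.
- For these costs, the APOs receive at least their Shapley value. For arbitrary convex costs, they receive more than half of it and at least a fraction $1/(2N)$ of the welfare. The first bound is attained, and the other two are asymptotically tight (Theorem 2).
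- The MNO weakly prefers *sequential* bargaining, which can almost double its payoff (Property 3).

**Effect on Outsiders.** For arbitrary APOs and given groups, the third conclusion, Property 6 of [1], is false as stated. We identify the cost functions for which it holds. We also find the exact worst-case loss for every pattern of mergers (Theorem 3).

Section II reviews related work, and Section III gives the model. Section IV treats three APOs, and Section V the general case. Section VI gives numerical examples, and Section VII concludes. All proofs are in the Appendix.

## II. Literature Review

### A. One-to-Many Bargaining

Yu, Cheung and Huang [2] extended the sequential model to Wi-Fi deployment with cooperation costs and optimized the bargaining order. The choice of order is also the subject of [3], [4]. These works take the set of bargainers as given.

Horn and Wolinsky [5] showed that workers who are close substitutes prefer a single union, and our concurrent result agrees with theirs. Segal [6] showed that third-order differences govern the profitability of collusion under random-order values. A third-order condition also appears here, where it governs the effect on outsiders. The Shapley value has been connected to one-to-many bargaining through renegotiation and changes of protocol [7], [8]. Here it arises from group formation alone.

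### B. Coalition Formation Theory

Our formation game is that of Ray and Vohra [9], which builds on [10], [11]. The rule that a proposer maximizes the payoff per member, with ties going to the larger group, comes from this literature. We include a proof, adapted from [9], [10], because our payoffs depend on the order in which groups form.

The closest result is that of Ray and Vohra on public goods [12]. There, the equilibrium decomposes $N$ along a recursively defined sequence determined by the payoff functions. In our setting the decomposition is explicit, and it is the same for all strictly convex marginal costs. To our knowledge, this binary structure and the resulting payoff bounds are new.

Two further ideas are borrowed. The tie between acting alone and acting as a pair is a relative of the two-player merger neutrality of the Banzhaf value [13]. The inequality in Theorem 3(b) rests on Kahane's contraction principle [14], whose short proof we reproduce.

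## III. System Model

### A. System Description

One MNO faces a set $\mathcal N=\{1,\dots,N\}$ of APOs. As in [1], its serving cost $C$ is a differentiable convex function of its resource consumption, with $C'>0$.

Fix the socially optimal offloading profile. Under it, the MNO consumes $b$ units of resource. APO $n$ relieves the MNO of a *load* of $a_n>0$ units and loses profit $q_n\ge0$ in doing so. For a set $G$, write $a(G)$ and $q(G)$ for the corresponding sums. The social welfare is
$$\Psi=C(b+a(\mathcal N))-C(b)-q(\mathcal N).$$

If other APOs of total load $y$ do not take part, the marginal welfare of $G$ is
$$g_G(y)=C(b+y+a(G))-C(b+y)-q(G).$$
This function is nondecreasing because $C$ is convex. Also $g_G(0)\ge0$, because the profile is optimal.

### B. Bargaining Payoffs

The symbols $I,I',I_1,I_2,\dots$ denote independent fair bits. Let groups $G_1,\dots,G_m$ bargain in this order. By Theorems 1 and 2 and Section V-C of [1], group $G_j$ receives
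$$\pi_j=\tfrac12\,\mathbf E\,g_{G_j}\Big(\sum_{l>j}a(G_l)I_l\Big)\ \ \text{(sequential)},\qquad \pi_j=\tfrac12\,g_{G_j}(0)\ \ \text{(concurrent)}.\tag{1}$$
The APOs receive $\Pi=\sum_j\pi_j$ in total, and the MNO receives $\Psi-\Pi$.

We take (1) as the definition of the two protocols. These formulas keep each offloaded volume fixed after a disagreement elsewhere. In all our examples, offloading is costless for the APOs. Full offloading is then optimal after every history, so the examples do not rely on this convention.

### C. Identical APOs

Except in Section V-C, we assume $a_n=a$ and $q_n=q$ for all $n$. Define
$$D(j)=C(b+ja)-C(b)-jq,\qquad u(j)=D(j+1)-D(j).$$
Thus $D(j)$ is the welfare lost when $j$ APOs are absent, and $D(N)=\Psi$. The sequence $u$ is nondecreasing, and we assume $u(0)>0$. Since
$$u(j)=\int_0^aC'(b+ja+z)\,dz-q,$$
the sequence $u$ is strictly convex, affine or strictly concave whenever $C'$ is.

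As a benchmark, consider the cooperative game in which the MNO with $j$ APOs is worth $\Psi-D(N-j)$, and coalitions without the MNO are worth zero. In a random ordering of the players, the MNO's position is uniform. Hence the APOs' total **Shapley value** is
$$\Phi=\frac1{N+1}\sum_{j=0}^ND(j).$$

### D. Group Formation Game

An APO is *free* until it joins a group. The game runs as follows.

1. At the start, and after each group forms, the free APO of lowest index becomes the proposer.
2. The proposer names a set $G$ of free APOs containing itself. It also names nonnegative shares of the payoff of $G$ that sum to one.
3. The other members of $G$ respond in index order. If all accept, $G$ forms irrevocably and takes the next place in the MNO's queue. Otherwise, the first APO to reject becomes the proposer.

When no APO is free, the groups receive (1). Each rejection multiplies all payoffs by a discount factor $\delta\in(0,1)$, and an infinite play pays zero. Queuing in order of formation is natural, because each group prefers an early place and the MNO is indifferent among orders [1, Properties 1 and 2].

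**Definition 1 (Equilibrium).** An equilibrium is a subgame-perfect equilibrium in pure stationary strategies. That is, an action depends only on the list of groups formed so far and, for a responder, on the current proposal.

## IV. A Simple Three-APO Bargaining

Let $C(x)=2^x$, $b=q=0$, $a=1$ and $N=3$. Then $u=(1,2,4)$ and $\Psi=7$. Sequential bargaining gives the following payoffs.

| Group sizes in order | Group payoffs | MNO's payoff |
|---|---|---|
| $(1,1,1)$ | $9/8,\ 3/4,\ 1/2$ | $37/8$ |
| $(2,1)$ | $9/4,\ 1/2$ | $17/4$ |
| $(1,2)$ | $5/4,\ 3/2$ | $17/4$ |
| $(3)$ | $7/2$ | $7/2$ |

Suppose two APOs are free. The proposer earns $3/4$ alone, and also $3/4$ as half of a pair. Discounting lets it pay a partner slightly less than half, so it forms the pair.

Now suppose all three are free. A first group of size one, two or three earns $5/4$, $9/8$ or $7/6$ per member, respectively. A patient proposer therefore goes alone. The outcome is $(1,2)$, although a single group would earn more in total.

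## V. Grouping with Many APOs

### A. Group Sizes in Equilibrium

Let $U_t$ be uniform on $\{0,\dots,t\}$. For a list of sizes $\sigma=(s_1,\dots,s_m)$, put $Y_\sigma=\sum_ls_lI_l$. Random variables in a sum are always independent.

We define lists $\sigma(n)$ by backward induction, starting from the empty list $\sigma(0)$. Let $v_n(s)$ be the payoff of a group of size $s$ followed by groups of sizes $\sigma(n-s)$. By (1), it does not depend on the groups in front, and
$$\frac{v_n(s)}s=\begin{cases}\frac12\,\mathbf E\,u\big(U_{s-1}+Y_{\sigma(n-s)}\big)&\text{(sequential)},\\[2pt] \frac12\,\mathbf E\,u(U_{s-1})&\text{(concurrent)}.\end{cases}\tag{2}$$
Let $s(n)$ be the largest maximizer of (2) over $1\le s\le n$, and set
$$\sigma(n)=\big(s(n),\,\sigma(n-s(n))\big).$$

**Lemma 1 (Equilibrium Sizes).** *Fix a market of identical APOs and either protocol. There is $\delta_0<1$ such that, for each $\delta\in(\delta_0,1)$, an equilibrium exists and every equilibrium forms groups of sizes $\sigma(N)$ without rejection. For each such $\delta$, this remains true when all group payoffs are perturbed by sufficiently small amounts.*

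We call the APOs *patient* if $\delta>\delta_0$. By the last sentence of the lemma, our results on group sizes also cover APOs that are sufficiently close to identical.

#### A.1) Sequential Bargaining

Write $t=2^{k_1}+\dots+2^{k_{\nu(t)}}$ with distinct exponents, so that $\nu(t)$ counts the ones in the binary expansion of $t$. Define
$$B_t=2^{k_1}I_1+\dots+2^{k_{\nu(t)}}I_{\nu(t)},\qquad B_0=0.$$
We write $X\preceq Y$ if $\mathbf Ef(X)\le\mathbf Ef(Y)$ for every convex function $f$.

**Lemma 2 (Binary Comparison).** *For all $t\ge0$, we have $U_t\preceq B_t$. For all $1\le s\le n$,*
$$U_{s-1}+B_{n-s}\preceq B_{n-1},\tag{3}$$
*and the two sides have the same law if and only if $s$ is a power of two dividing $n$.*

Lemma 2 identifies a proposer's best choices for all strictly convex $u$ at once. This is why the cost function drops out of the next result.

**Theorem 1 (Binary Grouping).** *Let the APOs be identical and patient, and let $C'$ be strictly convex. Under sequential bargaining, the group sizes in every equilibrium are the distinct powers of two that sum to $N$, in increasing order.*

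The hypothesis covers exponential costs and power costs with exponent above two. It cannot be dropped.

**Property 1 (Other Curvatures).** *Consider identical patient APOs under sequential bargaining. If $C'$ is affine, a single group forms. If $C'$ is strictly concave and $N\ge3$, at least two groups form.*

#### A.2) Concurrent Bargaining

Since $u$ is nondecreasing, the second line of (2) is nondecreasing in $s$. Hence $s(N)=N$, and Lemma 1 gives the following.

**Property 2 (Single Group).** *Under concurrent bargaining, identical patient APOs form one group and receive $\Psi/2$, for every convex cost.*

### B. Payoff Division in Equilibrium

We now bound what the APOs secure under sequential bargaining.

**Theorem 2 (Tight Payoff Bounds).** *Let the APOs be identical and patient, and let $\Pi$ be their total equilibrium payoff under sequential bargaining.*

*(a) If $C'$ is strictly convex, then*
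$$\Phi\le\Pi=\mathbf E\,D(B_N)\le\Psi/2.$$
*The left inequality is an equality exactly when $N+1$ is a power of two. The right one is an equality exactly when $N$ is a power of two.*

*(b) For every convex cost,*
$$\frac\Psi{2N}\le\frac{N+1}{2N}\,\Phi\le\Pi\le\frac\Psi2.$$

*(c) There is a sequence of markets with convex costs and $N\to\infty$ along which $\Pi/\Phi\to1/2$ and $2N\Pi/\Psi\to1$.*

For fixed groups, (1) shows that the MNO weakly prefers concurrent bargaining. Once the APOs choose their groups, the ranking is reversed.

**Property 3 (Protocol Reversal).** *For identical patient APOs, consider the ratio of the MNO's equilibrium payoff under sequential bargaining to that under concurrent bargaining. It lies in $[1,\,2-1/N]$ for every convex cost. Its supremum over markets with $N$ APOs and strictly convex $C'$ is $2-2^{1-\nu(N)}$.*

Intuitively, the early-mover advantage costs the MNO something in each negotiation, but it keeps the APOs from uniting.

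### C. Effect on APOs Outside the Group

We return to arbitrary APOs and given groups under sequential bargaining. Fix a bargainer $G$, which may be one APO or a group. Partition the bargainers behind $G$ into blocks and merge each block, keeping it behind $G$. Suppose this lowers the number of bargainers by $r\ge1$, which amounts to $r$ pairwise mergers. Let $\pi$ and $\pi'$ be the payoffs of $G$ before and after.

**Theorem 3 (Inter-Grouping Loss).**

*(a) If $C'$ is convex, then $\pi'\ge\pi$. If $C'$ is not convex, there is a three-APO market with cost $C$ in which $\pi'<\pi$.*

*(b) For every convex cost,*
$$\pi'\ge\frac{\pi}{2-2^{-r}}.$$
*For every prescribed number of blocks and number of bargainers in each block, this constant is best possible.*

For example, Property 6 of [1] fails for $C(x)=x+x^{3/2}$. Its proof compares two second differences of the welfare, and concavity does not control that comparison. By part (b), one merger can cost an outsider almost a third of its payoff. No number of mergers can cost it more than half.

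## VI. Numerical Examples

We keep the parameters of Section IV and vary $N$. Here $\Psi=2^N-1$. Theorem 2(a) gives $\Pi=\prod_s\frac{1+2^s}2-1$, where the product runs over the group sizes.

| $N$ | Groups (sequential) | MNO's share (sequential) | MNO's share (concurrent) |
|---|---|---|---|
| 3 | $1,2$ | 60.7% | 50% |
| 7 | $1,2,4$ | 75.7% | 50% |
| 8 | $8$ | 50% | 50% |
| 10 | $2,8$ | 68.7% | 50% |
| 15 | $1,2,4,8$ | 87.5% | 50% |
| 16 | $16$ | 50% | 50% |

The MNO's share is far from monotone in $N$. The arrival of a sixteenth APO lowers it from 87.5% to 50%.

## VII. Conclusions

Profitable mergers need not produce a single group. With identical patient APOs, a strictly convex marginal cost and sequential bargaining in order of formation, the groups follow the binary expansion of $N$. The APOs' share can then come arbitrarily close to $1/(N+1)$ when $N+1$ is a power of two, whereas concurrent bargaining gives them one half. For arbitrary APOs, mergers can hurt earlier bargainers, but by less than a factor of two.

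Our formation results concern pure stationary equilibria and irrevocable groups. Widely different APOs, renegotiable groups and other queuing rules remain open.

## Appendix: Proofs

### A. Proof for Lemma 1 in Section V-A

The factor $s/(1+\delta(s-1))$ is strictly increasing in $s$ and tends to $1$ as $\delta\to1$. Hence, for $\delta$ close to $1$ and every $n\le N$, the size $s(n)$ is the unique maximizer of
$$p_n(s)=\frac{v_n(s)}{1+\delta(s-1)}.$$
Fix such a $\delta$, and put $p_n=p_n(s(n))$ and $p_0=0$.

By (2), we have $v_{n+1}(s+1)/(s+1)\ge v_n(s)/s>0$, since both groups are followed by $\sigma(n-s)$ and $u$ is nondecreasing. Thus $p_0<p_1<\dots<p_N$.

Choose $\eta>0$ such that $(N+1)\eta$ is smaller than every $v_n(s)$, every $p_n-p_{n-1}$, and every $p_n-p_n(s)$ with $s\ne s(n)$. We allow each group payoff to be perturbed by at most $\eta$. Payoffs in a subgame are measured without the discounting incurred before it.

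*Step I: Uniqueness.* Fix an equilibrium. We prove the following by induction on $n$: from any proposal node with $n$ free APOs, the sizes $\sigma(n)$ form without rejection, and no free APO receives more than $p_n+\eta$. There is nothing to prove for $n=0$.

Fix the list of groups already formed. Let $w(G)$ be the payoff of $G$ if it forms next. By induction, $|w(G)-v_n(|G|)|\le\eta$. Let $z_i$ be the payoff of a free APO $i$ when it is the proposer. It can go alone, so $z_i>0$.

A responder $j$ obtains $\delta z_j$ by rejecting. By backward induction over the responders, a proposal that gives each responder $j$ more than $\delta z_j$ is accepted. Therefore
$$z_i+\delta\sum_{j\in G\setminus\{i\}}z_j\ge w(G)\qquad\text{for all }G\ni i.\tag{4}$$
(If no such proposal is affordable, (4) follows from $z_i>0$.)

Suppose the equilibrium proposal of $i$ names $G$ and is accepted. Each responder then gets at least $\delta z_j$. So (4) is an equality, and each responder gets exactly $\delta z_j$.

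Suppose instead that it is rejected. Since $z_i>0$, some proposal is eventually accepted, and by stationarity it comes from another APO. If that proposal included $i$, we would have $z_i\le\delta^2z_i$, which is impossible. So $i$ remains free, and induction gives
$$z_i\le p_{n-1}+\eta<p_n-N\eta.\tag{5}$$

Let $z_k$ be the largest of the $z_i$, and suppose $z_k>p_n+\eta$. By (5), the proposal of $k$ is accepted. Let it name $G$. Subtracting the equality (4) for $k$ from the inequality (4) for $j\in G$ gives $(1-\delta)(z_j-z_k)\ge0$. Thus $z_j=z_k$ throughout $G$, and
$$z_k=\frac{w(G)}{1+\delta(|G|-1)}\le p_n+\eta,$$
a contradiction. Hence every $z_i$ is at most $p_n+\eta$. Applying (4) to a set of size $s(n)$ now gives
$$p_n-N\eta\le z_i\le p_n+\eta.\tag{6}$$

By (5) and (6), every equilibrium proposal is accepted. Equality in (4), together with (6), gives $p_n(|G|)\ge p_n-(N+1)\eta$. So $|G|=s(n)$. The members of $G$ receive at most $p_n+\eta$ by (6), and the other free APOs do so by induction. This completes the step.

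*Step II: Existence.* We construct strategies by induction on the number of free APOs. The strategies for later stages determine $w$. Brouwer's theorem, applied on $[0,\max_Gw(G)]^n$, gives a solution of
$$z_i=\max_{G\ni i}\Big\{w(G)-\delta\sum_{j\in G\setminus\{i\}}z_j\Big\}.$$
This vector satisfies (4), with equality for some $G$ for each $i$. The calculations of Step I therefore give (6) and show that each maximizing set has size $s(n)$.

Let proposer $i$ name a maximizing set and offer $\delta z_j$ to each other member $j$. Let a responder accept if and only if each $j$ among itself and the later responders is offered at least $\delta z_j$.

When another APO proposes, $i$ receives either $\delta z_i$ or at most $p_{n-1}+\eta<z_i$. Thus a rejection by someone else gives $i$ at most $\delta z_i$, which is what its own rejection gives. Each response is therefore optimal. No proposal, accepted or rejected, gives its proposer more than $z_i$. Payoffs are bounded and long plays are discounted, so the one-shot deviation principle shows that this is an equilibrium. ∎

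### B. Proof for Lemma 2 in Section V-A

The relation $\preceq$ is transitive. It is preserved by scaling and by adding an independent variable. We record two further facts.

**(F1)** If $X$ takes values in $[0,A]$ and has mean $A/2$, then $X\preceq AI$. This holds because a convex function lies below its chord.

**(F2)** Let $X\preceq Y$ take values in $\{0,\dots,n\}$, and let $f$ have positive second differences. If $\mathbf Ef(X)=\mathbf Ef(Y)$, then $X$ and $Y$ have the same law. Indeed, $f$ is an affine function plus a combination of the functions $(x-t)^+$, $0<t<n$, with positive coefficients. So $\mathbf E(X-t)^+=\mathbf E(Y-t)^+$ for all integers $t$, and these numbers determine the law.

*Step I: $B_s+B_t\preceq B_{s+t}$.* By (F1), $2^kI+2^kI'\preceq2^{k+1}I$. Starting from $B_s+B_t$, repeatedly replace two terms with equal coefficients by one term with twice that coefficient. The process ends with distinct powers of two that sum to $s+t$, that is, with $B_{s+t}$.

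*Step II: $U_t\preceq B_t$.* We use induction on $t$, the case $t=0$ being trivial. If $t=2k+1$, then in law
$$U_t=2U_k+I\preceq2B_k+I=B_t.$$

If $t=2k>0$, then $2U_k\preceq2B_k=B_t$, so it suffices to show $U_{2k}\preceq2U_k$. For convex $f$, let $S_e$ and $S_o$ be the sums of $f$ over the even and odd points of $\{0,\dots,2k\}$. Bounding each odd term by the average of its neighbors gives
$$S_o\le S_e-\tfrac12\big(f(0)+f(2k)\big).$$
Summing $f(2j)+f(2k-2j)\le f(0)+f(2k)$ over $0\le j\le k$ gives
$$\frac{S_e}{k+1}\le\tfrac12\big(f(0)+f(2k)\big).$$
Hence $S_o\le kS_e/(k+1)$. This yields $(S_e+S_o)/(2k+1)\le S_e/(k+1)$, as required.

*Step III: Inequality (3) and its equality cases.* The two previous steps give
$$U_{s-1}+B_{n-s}\preceq B_{s-1}+B_{n-s}\preceq B_{n-1}.$$
If $s=2^c$ divides $n$, then $U_{s-1}$ has the law of $B_{s-1}$, and the binary expansions of $s-1$ and $n-s$ share no term. So the laws in (3) agree.

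Conversely, suppose they agree. Comparing the probabilities of the value $0$ gives $s\,2^{\nu(n-s)}=2^{\nu(n-1)}$. Thus $s=2^c$ for some $c$, and $\nu(s-1)+\nu(n-s)=\nu(n-1)$. Each replacement in Step I lowers the number of terms, so none takes place. Hence the expansion of $n-s$ contains none of $1,2,\dots,2^{c-1}$, and $s$ divides $n$. ∎

### C. Proofs for Theorem 1 and Property 1 in Section V-A

*Theorem 1.* Suppose that $\sigma(t)$ is the increasing binary expansion of $t$ for all $t<n$. Then (2) reads
$$v_n(s)/s=\tfrac12\,\mathbf E\,u(U_{s-1}+B_{n-s}).$$
The sequence $u$ is strictly convex. By Lemma 2 and (F2), the maximizers are exactly the powers of two dividing $n$. The largest of these is the smallest term in the binary expansion of $n$. So $\sigma(n)$ has the claimed form, and Lemma 1 finishes the proof. ∎

*Property 1.* For every $s$, the variable $U_{s-1}+Y_{\sigma(n-s)}$ has mean $(n-1)/2$. If $u$ is affine, all sizes tie, and $s(N)=N$.

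Now let $u$ be strictly concave and $N\ge3$. The sizes $N-1$ and $N$ correspond in (2) to $X=U_{N-2}+I$ and to $U_{N-1}$. The law of $U_{N-1}$ is the mixture of the laws of $X$ and $(N-1)I$ with weights $1-1/N$ and $1/N$. So $X\preceq U_{N-1}$ by (F1).

The two laws differ, since they give $0$ the probabilities $1/(2N-2)$ and $1/N$. By (F2) applied to $-u$, size $N-1$ is strictly better than size $N$. ∎

### D. Proof for Theorem 2 in Section V-B

A group of size $s$ followed by the list $\sigma$ receives
$$\tfrac12\,\mathbf E\big[D(Y_\sigma+s)-D(Y_\sigma)\big]=\mathbf E\,D(Y_\sigma+sI)-\mathbf E\,D(Y_\sigma).$$
Summing over the groups gives
$$\Pi=\mathbf E\,D(Y_{\sigma(N)}).\tag{7}$$

*Part (a).* By Theorem 1, $Y_{\sigma(N)}=B_N$. Lemma 2 and (F1) give $U_N\preceq B_N\preceq NI$. Since $\Phi=\mathbf E\,D(U_N)$ and $\Psi/2=\mathbf E\,D(NI)$, both inequalities follow.

A strictly convex nondecreasing $C'$ is strictly increasing, so $D$ is strictly convex. By (F2), equality holds exactly when the laws agree. The variable $B_N$ is uniform on $2^{\nu(N)}$ points of $\{0,\dots,N\}$. It has the law of $U_N$ exactly when $N+1$ is a power of two, and the law of $NI$ exactly when $\nu(N)=1$.

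*Part (b).* The upper bound follows from (7) and (F1).

For the lower bound, consider the group of size $s=s(n)$ that forms when $n$ APOs are free. Its payoff per member is at least $v_n(n)/n=D(n)/(2n)$. Since $D(j)/j$ is nondecreasing,
$$v_n(s)\ge\sum_{j=n-s+1}^n\frac{D(j)}{2j}.$$
Summing over the groups gives
$$\Pi\ge\sum_{j=1}^N\frac{D(j)}{2j}\ge\frac{N+1}{2N}\,\Phi\ge\frac{\Psi}{2N}.$$

*Part (c).* We build a cost under which the last $N-1$ APOs split into about $\log_2N$ groups, while the first still prefers to go alone.

*Step I: The market.* Fix $k\ge2$ and put $T=\lceil2^k/k\rceil\ge2$. Define
$$t_0=0,\qquad t_1=1,\qquad t_{j+1}=t_j+T+j-1\quad(j\ge1),$$
and let $N=t_{k+1}=1+kT+k(k-1)/2$. Then $N-1\ge2^k$, and $N/2^k\to1$ as $k\to\infty$.

For a large $M$, let $u(i)=M^{N-1}(i+1)+h(i)$, where
$$h(i)=\begin{cases}0,&0\le i<T,\\-M^i,&T\le i\le N-2,\\M^N,&i=N-1.\end{cases}$$
This sequence is positive and strictly increasing. To realize it with $a=1$ and $b=q=0$, choose numbers
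$$0<d_0<u(0)<d_1<\dots<u(N-1)<d_N.$$
Let $C'$ increase continuously from $d_i$ to $d_{i+1}$ on $[i,i+1]$, with integral $u(i)$, and stay constant after $N$.

Let $m(t)$ be the number of groups in $\sigma(t)$. Suppose $n$ APOs are free and the proposer leaves $t=n-s$ of them behind. The random variable in (2) has mean $(n-1)/2$, so the affine part of $u$ does not affect the choice. Its largest value is $n-1$, which has probability $1/L_n(t)$, where
$$L_n(t)=(n-t)\,2^{m(t)}.$$
Only finitely many laws can occur for the given $N$. So, for all sufficiently large $M$, the following hold:

- For $1\le n\le T$, all sizes tie and $\sigma(n)=(n)$.
- For $T<n<N$, the chosen $t$ maximizes $L_n(t)$.
- For $n=N$, the chosen $t$ minimizes $L_N(t)$.

*Step II: The stages $n<N$.* We claim that, for $j\ge1$, $t_{j+1}\le n<t_{j+2}$ and $n<N$,
$$\sigma(n)=(n-t_j,\ \sigma(t_j)).\tag{8}$$
Together with the case $n\le T=t_2-1$, this gives $m(t)=i$ whenever $t_i\le t<t_{i+1}$ and $t<N$.

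We prove (8) by induction on $n$. Among the $t<n$ with $m(t)=i$, the value $L_n(t)$ is largest at $t=t_i$, where it equals $\ell_i=(n-t_i)2^i$. We have $\ell_1>\ell_0$ because $n>2$. For $i\ge1$, the identity $t_{i+2}=2t_{i+1}-t_i+1$ gives
$$\ell_{i+1}-\ell_i=2^i\,(n+1-t_{i+2}).$$
So $t_j$ is the unique maximizer unless $n=t_{j+2}-1$, in which case it ties with $t_{j+1}$ only.

In the case of a tie, put $d=t_{j+1}-t_j$. The two candidate lists are $(2d,\sigma(t_j))$ and $(d,d,\sigma(t_j))$. Since $U_{2d-1}$ and $U_{d-1}+dI$ have the same law, the two candidates tie exactly in (2). The larger size is chosen, which proves (8).

*Step III: The stage $n=N$.* We have $L_N(N-1)=2^k$. Every other $t$ gives a larger value:

- If $t=0$, then $L_N(t)=N>2^k$.
- If $m(t)=k$ and $t\le N-2$, then $L_N(t)\ge2^{k+1}$.
- If $m(t)=i$ with $1\le i<k$, then $N-t>t_{k+1}-t_{i+1}\ge(N-1)(k-i)/k$, because the $k$ gaps between $t_1$ and $t_{k+1}$ increase. Also $2^i(k-i)\ge(i+1)(k-i)\ge k$. Hence $L_N(t)>N-1\ge2^k$.

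So the first APO goes alone, and $m(N)=k+1$.

As $M\to\infty$, we have $D(j)/\Psi\to0$ for every $j<N$. Thus $\Phi/\Psi\to1/(N+1)$, and (7) gives $\Pi/\Psi\to2^{-k-1}$. Let $k\to\infty$, choosing $M$ large enough for each $k$. Since $N/2^k\to1$, both limits in (c) follow. ∎

### E. Proof for Property 3 in Section V-B

By Property 2, the ratio equals $2(1-\Pi/\Psi)$. Theorem 2(b) gives the stated interval.

If $C'$ is strictly convex, then $\Pi=\mathbf E\,D(B_N)\ge2^{-\nu(N)}\Psi$, because $D\ge0$ and $B_N=N$ with probability $2^{-\nu(N)}$. For $C(x)=e^{\gamma x}$, $a=1$ and $b=q=0$, we have
$$\frac{D(j)}{\Psi}=\frac{e^{\gamma j}-1}{e^{\gamma N}-1}.$$
For $j<N$, this tends to $0$ as $\gamma\to\infty$. Hence $\Pi/\Psi\to2^{-\nu(N)}$. ∎

### F. Proof for Theorem 3 in Section V-C

Let the bargainers behind $G$ have loads $\alpha_i$. Let the blocks $H_1,\dots,H_m$ have loads $A_1,\dots,A_m$, with total $A$. Put $Y=\sum_i\alpha_iI_i$, $Y'=\sum_lA_lI_l$ and $g=g_G$. By (1),
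$$\pi=\tfrac12\,\mathbf Eg(Y),\qquad\pi'=\tfrac12\,\mathbf Eg(Y').$$

*Part (a).* If $C'$ is convex, then so is $g$. Applying (F1) to each block gives $Y\preceq Y'$, and hence $\pi'\ge\pi$.

Suppose $C'$ is not convex. It is continuous, being the derivative of a differentiable convex function. So there are $b,h>0$ with
$$C'(b)-2C'(b+h)+C'(b+2h)<0.$$
Take three costless APOs with loads $\epsilon,h,h$, and merge the last two. Then
$$\pi'-\pi=\tfrac18\big[g(0)-2g(h)+g(2h)\big]=\tfrac\epsilon8\big[C'(b)-2C'(b+h)+C'(b+2h)\big]+o(\epsilon),$$
which is negative for small $\epsilon$.

*Part (b), Step I: The inequality.* Define
$$\lambda_l=\frac1{A_l}\Big|\sum_{i\in H_l}\alpha_i(2I_i-1)\Big|\in[0,1].$$
Let $\xi_1,\dots,\xi_m$ be independent fair signs, independent of the $\lambda_l$. By symmetry, $2Y-A$ has the law of $\sum_l\xi_l\lambda_lA_l$, and $2Y'-A$ has the law of $\sum_l\xi_lA_l$.

For fixed $\lambda$ and every real $x$, the contraction principle states that
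$$\mathbf P\Big(\sum_l\xi_l\lambda_lA_l>x\Big)\le2\,\mathbf P\Big(\sum_l\xi_lA_l>x\Big).\tag{9}$$
For $x<0$, the right side is at least $1$. For $x\ge0$, relabel so that $\lambda_1\ge\dots\ge\lambda_m$, and put $\lambda_{m+1}=0$ and $S_j=\sum_{l\le j}\xi_lA_l$. The sum on the left equals $\sum_j(\lambda_j-\lambda_{j+1})S_j$, whose weights are nonnegative and total at most one. If it exceeds $x$, then some $S_j$ exceeds $x$. Given the first such $j$, we have $S_m\ge S_j$ with probability at least $1/2$. This proves (9).

With probability $2^{-r}$, the bits agree within every block. Then all $\lambda_l$ equal $1$, and the factor $2$ in (9) is not needed. Averaging over $\lambda$ gives
$$\mathbf P(Y>t)\le(2-2^{-r})\,\mathbf P(Y'>t)\qquad\text{for all }t.$$
Now $\mathbf Eg(Y)=g(0)+\int_0^Ag'(t)\,\mathbf P(Y>t)\,dt$, and likewise for $Y'$. Since $g(0)\ge0$ and $g'\ge0$, we obtain $\pi\le(2-2^{-r})\pi'$.

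*Part (b), Step II: Tightness.* Let every bargainer be a single costless APO, and put $\kappa=2^{-r-2}$. Call one APO in each block *heavy*, and call the other $r$ APOs in the blocks *light*. Give the light APOs the loads $2\kappa,4\kappa,\dots,2^r\kappa$, whose total is below $1/2$. Choose the heavy loads so that every block has load $1$. Then $\mathbf P(Y'>m-1)=2^{-m}$.

The event $Y>m-1$ occurs exactly when the set $Z=\{i:I_i=0\}$ has load below $1$. We count these sets.

- All $2^r$ sets with no heavy APO qualify.
- No set with two or more heavy APOs qualifies, since each heavy load exceeds $1/2$.
- Suppose the only heavy APO in $Z$ is that of $H_l$. The symmetric difference $E=Z\triangle H_l$ then ranges over all sets of light APOs, and $a(Z)-1=a(E\setminus H_l)-a(E\cap H_l)$. Each light load exceeds the sum of all smaller ones. So this quantity is negative exactly when $E$ is nonempty and its member of largest load lies in $H_l$. Each nonempty $E$ is counted for exactly one $l$, which gives $2^r-1$ sets.

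Hence
$$\mathbf P(Y>m-1)=\frac{2^{r+1}-1}{2^{m+r}}=(2-2^{-r})\,2^{-m}.$$

Finally, give $G$ the load $\kappa/2$. Let $C'$ equal $\epsilon$ up to $b+m-1+\kappa/2$, equal $1+\epsilon$ from $b+m-1+\kappa$ on, and be linear in between. Every value $y$ of $Y$ or $Y'$ is a multiple of $\kappa$. At these values, $g(y)=\frac\kappa2\big(\epsilon+\mathbf 1\{y>m-1\}\big)$. Therefore
$$\frac{\pi'}\pi=\frac{\epsilon+2^{-m}}{\epsilon+(2-2^{-r})2^{-m}},$$
which tends to $1/(2-2^{-r})$ as $\epsilon\to0$. ∎
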